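# First-order universality of the level compressibility for almost diagonal critical random matrices with Cauchy-broadened disorder

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Hermitian random matrices with independent hopping elements $b\,\xi_{ij}/|i-j|$, $b\ll1$. The $\xi_{ij}$ have a common law with a finite sixth moment, symmetric under change of sign and conjugation. The diagonal disorder is assumed to contain a Cauchy component of arbitrary fixed width. We find the level compressibility, measured with a Lorentzian window, to first order in $b$ and uniformly in the matrix size. In the thermodynamic limit the coefficient of $b$ depends only on the density of states and on whether the matrix is real. Thus any fixed breaking of time-reversal symmetry gives the unitary value, and the virial expansion generally fails at its first term. For Gaussian hopping in the orthogonal–unitary crossover, we derive a kinetic equation which connects the virial and universal values and resums the leading logarithms.

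## I. INTRODUCTION

The level statistics of Wigner–Dyson matrices depend on the symmetry of the entries and not on their distribution. Whether this remains true at an Anderson transition is much less clear. The standard test case is the critical power-law banded random matrix (PLBRM), whose hopping elements decay as $b/|i-j|$ [1].

For $b\ll1$, Yevtushenko and Kravtsov [2] expanded the spectral form factor in the number of interacting levels. The first correction to the Poisson compressibility $\chi=1$ comes from pairs of levels. It is proportional to the mean modulus of a hopping element, so it is not universal. In particular, it varies continuously with the parameter $\eta$ that interpolates between the unitary ($\eta=0$) and orthogonal ($\eta=1$) ensembles.

At the next order they found logarithms of time. These cancel in the two pure Gaussian ensembles (see also [5]), but leave a term $\sim-b^2\eta^2\log t$ in the almost unitary one. Ref. [2] left open what the compressibility is in the crossover, and whether higher logarithms spoil the pure cases.

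The physical picture we use is due to Levitov [3] and to Mirlin and Evers [4]. An eigenvector meets a resonant partner with probability $O(b)$ on each dyadic scale, and repeated resonances renormalize the couplings. Fyodorov, Kupiainen and Webb [6] analysed the resulting recursion rigorously, taking it as given. Rigorous work on the matrices themselves includes the non-critical ultrametric ensemble [7] and PLBRM whose bandwidth grows as a power of the size [8].

Our goal is to determine $\chi$ to first order in $b$ at all large times, starting from the matrix. We assume throughout that the diagonal entries have a Cauchy component. We show that the two-level formula remains correct if the bare hopping element is replaced by the coupling between two eigenvectors. This coupling becomes Gaussian after $O(1/b)$ dyadic scales. It becomes isotropic in the complex plane unless the matrix is real. The logarithm of Ref. [2] is the beginning of this flow.

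There are two difficulties. Any cut through the sample crosses bonds on an unbounded number of scales, and no estimate may lose a factor $\log N$. This is handled in Section III. Multiple scattering must also be controlled where the Neumann series diverges, which is done in Section IV. The flow is derived in Section V and applied to the crossover in Section VI.

## II. BASIC DEFINITIONS AND RESULTS

For $i<j$ in $\mathbb Z$ let
$$H_{ii}=\varepsilon_i,\qquad H_{ij}=\overline{H_{ji}}=\frac{b\,\xi_{ij}}{j-i},\tag{1}$$
with all variables independent. We make two assumptions.

**(A)** The $\xi_{ij}$ are copies of a variable $\xi$ with $\mathbb E|\xi|^2=1$ and $\mathbb E|\xi|^6<\infty$. The variables $\xi,-\xi,\bar\xi$ have the same law.

**(B)** The $\varepsilon_i$ have a common density $p$, the convolution of an arbitrary probability law with a Cauchy law of width $\gamma>0$.

Put $\eta=\mathbb E\xi^2\in[-1,1]$. The matrix is real exactly when $\eta=1$. By (B), $0<p\le1/(\pi\gamma)$ and $|p'|\le p/\gamma$.

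Fix an energy $E$ and let $\rho=p(E)$. We write $H_\Lambda$ for the restriction of $H$ to a finite set $\Lambda$, and $G_\Lambda(z)=(H_\Lambda-z)^{-1}$. Levels are counted with the window $h(\lambda)=\omega^2/((\lambda-E)^2+\omega^2)$:
$$X_\Lambda=\operatorname{Tr}h(H_\Lambda),\qquad \chi_N(\omega)=\frac{\operatorname{Var}X_{[1,N]}}{\mathbb E\operatorname{Tr}h(H_{[1,N]})^2}.\tag{2}$$
Poisson levels give $\chi=1$. For a flat density of states, (2) is the form factor averaged with the weight $2\omega e^{-2\omega t}dt$. Set
$$s=2\rho b\log(1/\omega),\qquad M_1=\sqrt{2/\pi},\qquad M_2=\sqrt\pi/2 .$$

**Theorem 1.** *Assume (A) and (B). Put $\beta=1$ if $\eta=1$, and $\beta=2$ otherwise. Let $b\to0$, with $N$ and $\omega$ varying arbitrarily subject to $1/N\le\omega\le b^2$.*

*(i) If $s\to\infty$, then $\chi_N(\omega)=1-4\pi\rho M_\beta\,b+o(b)$.*

*(ii) If $s\to0$, then $\chi_N(\omega)=1-4\pi\rho\,\mathbb E|\xi|\,b+o(b)$.*

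*(iii) If $\xi$ is Gaussian and $\eta\in\{0,1\}$, the formula in (i) holds for all $s$, with error $O(b^{1+c})$ for some $c>0$.*

The usual compressibility is obtained from $\chi_N(n/N)$ by sending first $N$ and then $n$ to infinity, at fixed $b$. By (i), the upper and lower limits both equal $1-4\pi\rho M_\beta b+o(b)$. The virial expansion gives the value in (ii).

To describe intermediate $s$, take $r,r'\in[0,1]$ and let $\zeta$ be a centred complex Gaussian variable with $\mathbb E|\zeta|^2=1$ and $\mathbb E\zeta^2=\eta rr'$. Consider probability measures $\nu_s$ on $[0,1]$ such that $\nu_0=\delta_1$ and, for every Lipschitz $F$,
$$\frac{d}{ds}\int F\,d\nu_s=\iint\nu_s(dr)\nu_s(dr')\;\mathbb E\int_{\mathbb R}\left[F\!\left(\frac{|e^2r+\zeta^2r'|}{e^2+|\zeta|^2}\right)-F(r)\right]de .\tag{3}$$

**Theorem 2.** *Assume (A) and (B), with $\xi$ Gaussian and $|\eta|<1$. Eq. (3) has a unique solution. If $b\to0$ with $1/N\le\omega\le b^2$ and $s$ bounded, then*
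$$\chi_N(\omega)=1-4\pi\rho\,M(s)\,b+o(b),\qquad M(s)=\iint\nu_s(dr)\nu_s(dr')\,\mathbb E|\zeta| .$$
*As $\eta\to0$, uniformly in $s\geq0$,*
$$M(s)=\frac{\sqrt\pi}{2}\left(1-\frac{\eta^2}{16}\exp(-\pi^{3/2}s)+O(|\eta|^3)\right).\tag{4}$$

From now on we shift $p$ so that $E=0$, and take $b$ small. Constants may depend on $p$ and on the law of $\xi$, but never on $b$, $\omega$ or a length. We write $\|\cdot\|_2$ for the Hilbert–Schmidt norm, $\hat\phi=\phi/\|\phi\|$, and $\operatorname{Im}T=(T-T^*)/2\mathrm i$.

## III. THE METHOD

### A. Averaging over the diagonal

We use two known inequalities. The first is Minami's estimate in the form of Graf and Vaghi [9]: if $T$ is $n\times n$ and $\operatorname{Im}T>0$, then
$$\int_{\mathbb R^n}\det\operatorname{Im}(\operatorname{diag}x-T)^{-1}\,dx\le\pi^n .\tag{5}$$
Hence a principal $n\times n$ minor of $\operatorname{Im}G$ has mean at most $\gamma^{-n}$. Also, the number $\mathsf n$ of levels in an interval $J$ satisfies $\mathbb E\,\mathsf n(\mathsf n-1)\le C(|\Lambda||J|)^2$.

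The second is the Efron–Stein inequality [10]. For a function $F$ of independent variables, $\operatorname{Var}F\le\sum_m\mathbb E|F-F_m|^2$ whenever $F_m$ does not involve the $m$-th variable.

The next lemma rests on Lloyd's formula [11]. Part (a) is a version of the weak-$L^1$ bound of Ref. [12].

**Lemma 1.** *Let $T$ be a fixed matrix with $\operatorname{Im}T\ge0$, and let $R=(\operatorname{diag}\varepsilon-T)^{-1}$.*

*(a) For fixed matrices $B_1,B_2$, $\ \mathbb P\big(\|B_1RB_2\|_2>x\|B_1\|_2\|B_2\|_2\big)\le C/x$.*

*(b) Let $\operatorname{Im}T>0$, $0\le W\le\operatorname{Im}T$ and $\|J\|\le1$. Put $Q=W^{1/2}RW^{1/2}$ and $\ell(W)=\log\det(1+W)$. Then, for $0<q<1$,*
$$\mathbb E|\operatorname{Tr}JQ|^2\le C\big(\ell(W)+\ell(W)^2\big),\qquad \mathbb E|\operatorname{Tr}JQ|^q\le C_q(\operatorname{Tr}W)^q .$$

*(c) If $T=T^*$, the mean spectral measure of a vector $f$ for $\operatorname{diag}\varepsilon-T$ has density at most $\|f\|^2/(\pi\gamma)$.*

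*Proof.* Condition on the non-Cauchy parts of the $\varepsilon_j$. By approximation we may take $\operatorname{Im}T>0$. Then $R$ is bounded and holomorphic in each Cauchy variable in the lower half-plane, so averaging replaces that variable by $-\mathrm i\gamma$. This gives $\|\mathbb ER\|\le1/\gamma$, and hence (c).

Since $\operatorname{Im}R=R^*(\operatorname{Im}T)R$, we have $Q^*Q\le\operatorname{Im}Q$, and so $\|Q\|\le1$. The same bound for $T+\mathrm i\gamma$ and $W+\gamma$ controls the trace norm of $\mathbb EQ$:
$$\mathbb E\|Q\|_2^2\le\|\mathbb EQ\|_1\le\operatorname{Tr}W(W+\gamma)^{-1}\le C\ell(W).\tag{6}$$
Reveal the Cauchy variables one at a time. The martingale increments of $Q$ have rank one, so $\operatorname{Var}\operatorname{Tr}JQ\le\mathbb E\|Q\|_2^2$. This proves the first bound in (b).

For $B\ge0$, the function $(-\mathrm i\operatorname{Tr}RB)^q$ is bounded and holomorphic, and its argument is at most $\pi q/2$ in modulus. Therefore $\mathbb E|\operatorname{Tr}RB|^q\le C_q(\operatorname{Tr}B)^q$. Splitting $W^{1/2}JW^{1/2}$ into four positive parts gives the second bound.

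For (a), normalize $\|B_1\|_2=\|B_2\|_2=1$ and take $W=(B_1^*B_1+B_2B_2^*)/x$. Then $\|B_1RB_2\|_2\le x\|Q\|_2$. Let $Q'$ be formed like $Q$, with $T+\mathrm iW$ in place of $T$. We have $Q=(1+\mathrm iQ')^{-1}Q'$, so $\|Q\|_2>1$ forces $\|Q'\|_2>1/2$. By (6) this has probability at most $8/(\gamma x)$. ∎

Lloyd's formula and the Schur complement at a site also show that the mean local density of states of $H_\Lambda$ is $p(\lambda)+O(b^2)$, uniformly. For $\omega\le b^2$ this gives
$$\mathbb E\operatorname{Im}G_\Lambda(\mathrm i\omega)_{kk}=\pi\rho+O(b^2),\qquad \mathbb E\operatorname{Tr}h(H_\Lambda)^2=\tfrac\pi2\rho\,\omega|\Lambda|\,(1+O(b^2)).\tag{7}$$

### B. Rooted vectors

Let $\mathsf M=\operatorname{diag}\varepsilon-T$ be Hermitian. The *vector rooted at $j$*, denoted $\phi_j(z)$, and the number $\sigma_j(z)$ are defined by
$$\phi_j(j)=1,\qquad(\mathsf M-z)\phi_j=(\varepsilon_j-\sigma_j)\,\delta_j .$$
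Neither depends on $\varepsilon_j$, and $\operatorname{Im}\sigma_j=\|\phi_j\|^2\operatorname{Im}z$. An omitted argument means $z=0$.

Let $(\lambda_\alpha,\varphi_\alpha)$ be the eigenpairs of $\mathsf M$. Insert $1=\sum_j|\varphi_\alpha(j)|^2$ and change variables to $\varepsilon_j=\sigma_j(e)$. For phase-invariant $F$ this gives the spectral averaging formula (cf. [13])
$$\mathbb E\sum_\alpha F(\lambda_\alpha,\varphi_\alpha)=\sum_j\int de\;\mathbb E\,p(\sigma_j(e))\,F(e,\hat\phi_j(e)).\tag{8}$$
Similarly, $\operatorname{Im}\langle f,(\mathsf M-z)^{-1}f\rangle=\operatorname{Im}z\sum_j|\langle f,\phi_j\rangle|^2/|\varepsilon_j-\sigma_j|^2$. Average over $\varepsilon_j$ and let $z\to0$. Fatou's lemma and Lemma 1(c) yield
$$\sum_j\mathbb E\,p(\sigma_j)\,|\langle f,\hat\phi_j\rangle|^2\le C\|f\|^2 .\tag{9}$$

Two more facts will be used.

* Replacing $0$ by $e$ in $(\phi_j(e),\sigma_j(e)-e)$ amounts to shifting the other diagonal entries. Since $|p'|\le p/\gamma$, on $n$ sites this changes the law by at most $C|e|\sqrt n$ in total variation.
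* For $\mathsf M=H_\Lambda$ we have $\sigma_j=\langle v,G_{\Lambda\setminus j}v\rangle$ with $\mathbb E\|v\|^2\le Cb^2$. By Lemma 1(a), $\mathbb P(|\sigma_j|>x)\le Cb^2/x$. We denote the event $|\sigma_j|\le1$ by $\mathcal G$.

### C. Boundary layers

A cut is crossed by bonds of total variance $O(b^2)$ on every dyadic scale. We show that the small scales are typically harmless. The argument is a block version of the fractional moment method [14].

For an interval $I$ of dyadic length $d$, put
$$\mu_\Lambda(I)=\frac\omega d\sum_{k\in I\cap\Lambda}\|G_\Lambda(z)\delta_k\|^2 .$$

**Lemma 2.** *Suppose that either $z=\mathrm i\omega$, or $z=0$ and $|\Lambda|\le2/\omega$. Then $\mathbb E\,\mu_\Lambda(I)^{9/20}\le C(d\omega)^{1/4}$.*

*Proof.* Let $q=9/20$, and let $m(d)$ be the supremum of $\mathbb E\mu^q$ over all admissible $\Lambda$ and $I$. It is bounded by a constant. In the first case this follows from $\mathbb E\mu\le1/\gamma$, and in the second from Lemma 1(a).

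Let $S=I\cap\Lambda$, $O=\Lambda\setminus S$, $U=H_{OS}$ and $R=(G_\Lambda)_{SS}$. Then
$$d\,\mu_\Lambda(I)=\|W^{1/2}R\|_2^2,\qquad W=\omega(1+U^*G_O^*G_OU).$$
The matrix $W$ does not depend on $\varepsilon_S$, so Lemma 1(a) gives $\mathbb E\mu^q\le C\,\mathbb E(\operatorname{Tr}W)^q$. Let $I^\pm_{d'}$ be the two intervals at distances $[d',2d')$ from $I$. Averaging over $U$,
$$\mathbb E_U\operatorname{Tr}W\le\omega d+Cb^2\sum_{d',\pm}\min(1,d/d')\,\mu_O(I^\pm_{d'}).$$
By concavity and subadditivity of $x^q$,
$$m(d)\le C(d\omega)^q+Cb^{2q}\sum_{d'}\min(1,d/d')^q\,m(d').$$
Use this for $d\omega\le1$, and the constant bound otherwise. Since $0<1/4<q$, the finite number $m_*=\sup_d m(d)(d\omega)^{-1/4}$ satisfies $m_*\le C+Cb^{2q}m_*$. ∎

**Lemma 3.** *Let $|\Lambda|=n$, and let $\phi$ be the vector of $H_\Lambda$ rooted at a uniformly chosen site. For every $x\in\mathbb Z$,*
$$\mathbb E\Big[\Big(n\sum_k\frac{|\hat\phi(k)|^2}{1+|k-x|}\Big)^{3/4};\,\mathcal G\Big]\le C .$$

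*Proof.* For $I$ of dyadic length $d\le n$, put $Y=(n/d)\sum_{k\in I}|\hat\phi(k)|^2$. By (9), $\mathbb E[Y;\mathcal G]\le C$.

An eigenvector with $|\lambda|\le1/n$ and $Y>y$ forces $\mu_\Lambda(I)>y/2$ at $z=\mathrm i/n$. The number of levels with $|\lambda|\le1/n$ has bounded second moment. Apply (8) on this interval and shift $e$ to $0$:
$$\mathbb P(Y>y,\mathcal G)\le C\,\mathbb P(\mu_\Lambda(I)>y/2)^{1/2}+Cn^{-1/2}.$$
For $y=(d/n)^{1/4}$, Lemma 2 bounds the right side by $C(d/n)^{1/16}$. Hölder's inequality gives $\mathbb E[Y^{3/4};\mathcal G]\le C(d/n)^{1/64}$. Now sum over the dyadic layers around $x$. Sites with $|k-x|\geq n$ contribute at most $1$. ∎

### D. Adding sites

Let $\Lambda_0$ consist of one or two blocks of length $L$, with a uniformly chosen root in each. Let $\phi$ be rooted at one root, in the system with the other root deleted. Let $G_0$ be the resolvent at $z=0$ of $\Lambda_0$ without its roots, extended by zero.

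Add a disjoint set $O$, and put $U=H_{O\Lambda_0}$ and $R=(H_O-UG_0U^*)^{-1}$. Solving the linear equations, for any such rooted vectors $\phi,\phi'$,
$$\phi\ \to\ (\phi+G_0U^*RU\phi)\oplus(-RU\phi),\qquad \langle\phi',H\phi\rangle\ \to\ \langle\phi',H\phi\rangle-\langle U\phi',RU\phi\rangle .\tag{10}$$

The column of $U$ at a site $k$ has total variance at most $Cb^2/d_k$, where $d_k$ is the distance from $k$ to the complement of its block. Averaging over $U$ and using Lemma 2 (with $z=0$, $\omega=1/L$) and Lemma 3, we obtain
$$\mathbb E\Big(\frac{\|G_0U^*\|_2}{b\sqrt L}\Big)^{9/10}\le C,\qquad \mathbb E\Big[\Big(\frac{\sqrt L\,\|U\hat\phi\|}{b}\Big)^{3/2};\mathcal G\Big]\le C .\tag{11}$$
Only $R$ depends on $\varepsilon_O$, so Lemma 1(a) applies to every correction in (10).

The last tool says that a block can be cut out of the sample at a cost of order $b^2$. It is proved in Appendix A.

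**Lemma 4.** *Let $S\subset\Lambda$ be an interval with $|S|\omega\le1$, and put $\Gamma_S=X_\Lambda-X_{\Lambda\setminus S}-X_S$. For every $\epsilon>0$,*
$$\mathbb E\,\Gamma_S^2+|\operatorname{Cov}(X_S,\Gamma_S)|\le C_\epsilon b^{2-\epsilon}.$$

## IV. THE CASE OF TWO LEVELS

### A. The effective coupling

Let $K=\lceil b^{-\kappa}\rceil$ with $0<\kappa\le1/100$. Let $\Lambda$ consist of at most $K^3$ consecutive blocks of length $L$. Take distinct non-adjacent blocks $A,B$, with uniform roots $i\in A$ and $j\in B$.

Let $\psi,\psi'$ be the rooted vectors of $H_A,H_B$. Let $\Phi_i$ be rooted at $i$ in $\Lambda\setminus j$, and $\Phi_j$ at $j$ in $\Lambda\setminus i$. The numbers $\sigma_i,\sigma_j$ refer to these last two vectors. The exact and first-order couplings are
$$w=\frac{\langle\Phi_j,H\Phi_i\rangle}{\|\psi\|\|\psi'\|},\qquad u=\langle\hat\psi',H_{BA}\hat\psi\rangle .$$

**Lemma 5.** *There is an absolute constant $a\in(0,1/4]$ such that, outside an event of probability $Cb^a$,*
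$$|w-u|\le b^{1+a}/L,\qquad\|\Phi_i-\psi\|\le b^{1/2}\|\psi\|,\qquad\|\Phi_j-\psi'\|\le b^{1/2}\|\psi'\|,$$
$$|u|\le b^{3/4}/L,\qquad|\sigma_i|+|\sigma_j|\le b,\qquad\|\psi\|^2+\|\psi'\|^2+\|G_{\Lambda\setminus\{i,j\}}\|\le b^{-1/2}L .$$

*Proof.* Write $Y\prec y$ if $\mathbb P(Y>xy)\le C(x^{-c}+b^c)$ for all $x\ge1$, with an absolute $c>0$. This relation is preserved under finite sums and products.

Lemma 1(a) gives $|\sigma_i|,|\sigma_j|\prec b^2$, $\|\psi\|^2,\|\psi'\|^2\prec L$ and $\|G_{\Lambda\setminus\{i,j\}}\|\prec K^3L$. Also $\mathbb E|u|^2\le b^2/L^2$. This proves the second line.

Apply (10), (11) and Lemma 1(a) twice. First add $B\setminus j$ to $A$, and likewise $A\setminus i$ to $B$. For the system $A\cup B$ this gives
$$\frac{\|\Phi_i-\psi\|}{\|\psi\|}\prec b,\qquad\frac{|\langle\Phi_i,H\Phi_i\rangle-\langle\psi,H\psi\rangle|}{\|\psi\|^2}\prec\frac{b^2}L,\tag{12}$$
and the same for $j$. Then add the rest of $\Lambda$ to $A\cup B$. The relative change of the vectors is $\prec K^{3/2}b$, and the change of $w$ is $\prec b^2/L$.

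It remains to show that $|w-u|\prec b^{1+c}/L$ for the system $A\cup B$. This is done in Appendix B. ∎

We now fix $\kappa=a/100$.

Let $\Phi$ be the matrix with columns $\Phi_i,\Phi_j$, and put $\Phi(z)=(1+zG_{\Lambda\setminus\{i,j\}}(z))\Phi$. The Schur complement of $H_\Lambda-z$ on $\{i,j\}$ is
$$\mathsf S(z)=\Phi^*H\Phi-z\,\Phi^*\Phi(z).\tag{13}$$
The columns $i,j$ of the resolvent are those of $\Phi(z)\mathsf S(z)^{-1}$.

### B. The compressibility

Let $\psi_L$ be the normalized vector of $H_{[1,L]}$ with a uniform root. With an independent copy $\psi_L'$ and fresh copies $\xi_{lk}$ of $\xi$, define
$$Z_L=\sum_{k,l}\overline{\psi'_L(l)}\,\xi_{lk}\,\psi_L(k).$$
By (A), for blocks whose indices differ by $n\ge2$ we can write
$$u=\frac{b}{nL}\,(Z_L+Z'),\qquad\mathbb E|Z'|^2\le C/n^2 .\tag{14}$$

**Proposition 1.** *Let $1/N\le\omega\le b^2$. Choose $L=K^k$ so that $bK^{-2}<L\omega\le bK^{-1}$. Then, for some $c>0$,*
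$$\chi_N(\omega)=1-4\pi\rho\,b\,\mathbb E|Z_L|+O(b^{1+c}).$$

*Proof.* Divide $[1,N]$ into intervals $S$ of length $L_1=K^3L$, the last one possibly shorter. Note that $bK\le L_1\omega\le bK^2$.

Group the entries $H_{kl}$, $k\le l$, according to the interval containing $k$. Efron–Stein gives
$$\operatorname{Var}X_{[1,N]}\le\sum_S\mathbb E(X_S-\mathbb EX_S+\Gamma_S)^2 .$$
In the other direction, $\operatorname{Var}(X_{[1,N]}-\sum_SX_S)\ge0$ gives
$$\operatorname{Var}X_{[1,N]}\ge\sum_S\big[\operatorname{Var}X_S+2\operatorname{Cov}(X_S,\Gamma_S)\big].$$
By Lemma 4 with $\epsilon=\kappa/2$, the variance equals $\sum_S\operatorname{Var}X_S+O(N\omega b^{1+\kappa/2})$.

For one interval, with $G=G_S(\mathrm i\omega)$,
$$\operatorname{Var}X_S-\mathbb E\operatorname{Tr}h(H_S)^2=\omega^2\sum_{i,j\in S}\Big[\mathbb E\det(\operatorname{Im}G)_{\{i,j\}}-\mathbb E\operatorname{Im}G_{ii}\;\mathbb E\operatorname{Im}G_{jj}\Big],\tag{15}$$
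where the minor is zero for $i=j$. By (5) each term is bounded. The last interval therefore contributes $O(b^2K^4)$. In the other intervals, pairs lying in equal or adjacent blocks contribute $O(L_1\omega b/K)$.

For the remaining pairs we integrate over $\varepsilon_i,\varepsilon_j$ first. The exceptional event of Lemma 5 does not involve these variables, so by (5) it contributes $O(b^a)$. Off this event, put
$$x=\frac{\varepsilon_i-\sigma_i}{\|\psi\|^2},\qquad x'=\frac{\varepsilon_j-\sigma_j}{\|\psi'\|^2},\qquad\mathcal N=\operatorname{diag}(\|\psi\|,\|\psi'\|).$$
By (13),
$$\mathcal N^{-1}\mathsf S(\mathrm i\omega)\mathcal N^{-1}=\begin{pmatrix}x&\bar u\\u&x'\end{pmatrix}-\mathrm i\omega+O(K^2b^a\omega).$$
The inverse of the main term has norm at most $1/\omega$. Hence, for all $x,x'$,
$$\det(\operatorname{Im}G)_{\{i,j\}}\,d\varepsilon_id\varepsilon_j=(1+O(K^2b^a))\,\frac{\omega^2\,dx\,dx'}{\big|(x-\mathrm i\omega)(x'-\mathrm i\omega)-|u|^2\big|^2}.$$
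Both marginals of the last measure have density $\pi\omega/(x^2+\omega^2+|u|^2)$. Since $\omega\|\psi\|^2$ and $\omega\|\psi'\|^2$ are at most $b^{1/2}$, replacing $p(\varepsilon_i)p(\varepsilon_j)$ by $\rho^2$ costs $O(b^{1/4})$. With (7), the summand of (15), averaged over $i\in A$ and $j\in B$, equals
$$-\pi^2\rho^2\,\mathbb E\,\Theta(|u|/\omega)+O(K^2b^a),\qquad\Theta(y)=1-(1+y^2)^{-1/2}.$$

It remains to sum over pairs of blocks. Put $\tau=b/(L\omega)\in[K,K^2]$. The function $\Theta$ is increasing and Lipschitz, with $\Theta(y)\le\min(1,y^2)$ and $\int_0^\infty\Theta(y/n)\,dn=y$. By (14),
$$\sum_{2\le n<K^3}\Big(1-\frac n{K^3}\Big)\mathbb E\,\Theta(|u|/\omega)=\tau\,\mathbb E|Z_L|+O\Big(\sqrt\tau+\frac{\tau^2\log K}{K^3}\Big).$$
Here $\sqrt\tau$ bounds $\sum_n\min(1,\tau/n^2)$, which is the effect of $Z'$. So (15) equals $-2\pi^2\rho^2L_1\omega b\,(\mathbb E|Z_L|+O(b^c))$. Summing over $S$ and dividing by the second expression in (7) completes the proof. ∎

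If $\xi$ is Gaussian and $\eta\in\{0,1\}$, then $Z_L$ has the law of $\xi$ for every $L$. This proves Theorem 1(iii).

## V. THE CASE OF MANY SCALES

### A. One step of the flow

We follow two characteristics of a unit vector,
$$I(\psi)=\sum_k|\psi(k)|^4,\qquad r(\psi)=\sum_k\psi(k)^2 .$$
The first is the inverse participation ratio, and $|r|^2$ is the phase rigidity of Ref. [15]. Let $F(\psi)$ be a $1$-Lipschitz function of $(I,|r|)$. For a vector $g$ whose support is disjoint from that of $\psi$, put
$$\Delta_\psi(g)=F\Big(\frac{\psi\oplus g}{\sqrt{1+\|g\|^2}}\Big)-F(\psi),\qquad\mathcal D_\psi(g)=\int_{\mathbb R}\Delta_\psi(g/e)\,de .$$
The local Lipschitz constant of $\Delta_\psi$ is at most $C\|g\|/(1+\|g\|^2)$, and $|\Delta_\psi(g)|\le C\min(1,\|g\|^2)$. It follows that $\mathcal D_\psi$ is globally Lipschitz. It is also even and homogeneous of degree one.

**Proposition 2.** *Uniformly in $L\ge1$ and in $F$, with $\delta=2\rho b\log K$,*
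$$\mathbb EF(\psi_{KL})=\mathbb EF(\psi_L)+\delta\;\mathbb E\,\mathcal D_{\psi_L}(Z_L\psi'_L)+O(b).\tag{16}$$

The error is $o(\delta)$, because $K\to\infty$.

*Proof.* Let the root $i$ of $\Lambda=[1,KL]$ lie in the block $A$, whose rooted vector is $\psi$. Apply (10) with $O=\Lambda\setminus A$, and put $f=U\hat\psi$ and $g=-Rf$. We write $\Delta,\mathcal D$ for $\Delta_{\hat\psi},\mathcal D_{\hat\psi}$.

*Truncation.* By Lemma 1(a), (11) and Hölder's inequality,
$$\mathbb E\big[\|G_0U^*Rf\|^{9/16};\mathcal G\big]\le Cb^{9/8}.$$
So the correction inside $A$ can be dropped, and we need only $\mathbb E\Delta(g)$. Averaging over $\varepsilon_O$ alone, Lemma 1(a) gives
$$\mathbb E\min(1,\|g\|^2)\le C\sqrt{KL}\,\|f\| .\tag{17}$$
Let $\theta=a/4$ and $\mathcal G'=\mathcal G\cap\{\|f\|^2\le b^{2-\theta}/L\}$. By (11), the complement of $\mathcal G'$ has probability $O(b^{3\theta/4})$. By (11) and (17), it contributes $O(b^2+K^{1/2}b^{1+\theta/4})$ to $\mathbb E\Delta(g)$. We work on $\mathcal G'$, which does not involve $\varepsilon_O$.

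*One resonance.* Expand $g=-\sum_\alpha\varphi_\alpha\langle\varphi_\alpha,f\rangle/\lambda_\alpha$ in the eigenvectors of $R^{-1}$. Split $g=g_1+g_2$, where $g_1$ contains the levels with $|\lambda_\alpha|\le e_0=b^{3/4}/L$. By Lemma 1(c),
$$\mathbb E\|g_2\|^2\le C\|f\|^2/e_0\le Cb^{5/4-\theta}.$$
We also have $|\Delta(g)-\Delta(g_1)|\le C\|g_2\|\,(\|g_2\|+\min(1,\|g\|))$. With (17), dropping $g_2$ costs $O(K^{1/4}b^{9/8-3\theta/4})$.

By Minami's estimate, $\Delta(g_1)$ may be replaced by the sum of its one-level contributions, at a cost $O((KLe_0)^2)=O(K^2b^{3/2})$. Apply (8) to this sum and shift the energy of the rooted vectors to $0$. The cost is of the same order. By (9), extending the $e$-integral to $\mathbb R$ costs $O(b^{5/4-\theta})$. Thus
$$\mathbb E\Delta(g)=\sum_{j\in O}\mathbb E\big[p(\sigma_j)\,\mathcal D(\hat\phi_j\langle\hat\phi_j,f\rangle);\,\mathcal G'\big]+O(b),\tag{18}$$
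where $\phi_j,\sigma_j$ belong to the matrix $R^{-1}$.

*Identification.* By (9) and Cauchy–Schwarz, the blocks adjacent to $A$ contribute at most $C\sqrt L\,\mathbb E[\|f\|;\mathcal G]=O(b)$.

For the other blocks, $\phi_j$ is the restriction of $\Phi_j$ to $O$. Since $H\Phi_j$ is supported on the roots, and $H_A\psi$ at $i$,
$$\langle\Phi_j,H\Phi_i\rangle=\langle\Phi_j,H\psi\rangle=\langle\phi_j,U\psi\rangle .\tag{19}$$
Off the exceptional event of Lemma 5, the summand in (18) is therefore $\rho\,\mathcal D(u\hat\psi')+O(b^{1+a}/L)$. By (9) and Cauchy–Schwarz, the exceptional events contribute $O(K^{1/2}b^{1+(a-\theta)/2})$ in total. In the new summands both restrictions can be removed at a total cost $O(Kb^{1+3\theta/8})$, because $\mathbb E|u|^2\le b^2/L^2$.

All these errors are $O(b)$. By (14), a block at distance $n$ contributes
$$\frac{\rho b}{n}\,\mathbb E\,\mathcal D_{\psi_L}(Z_L\psi_L')+O(b/n^2).$$
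The sum of $1/n$ over the blocks, averaged over $A$, is $2\log K+O(1)$. ∎

### B. Proof of Theorem 1

Put $t=|Z|/e$, where $Z=Z_L$, and let primes refer to $\psi_L'$. A resonance changes the characteristics as follows:
$$I\to\frac{I+t^4I'}{(1+t^2)^2},\qquad r\to\frac{r+t^2r'Z^2/|Z|^2}{1+t^2}.$$
Integrate against $de=|Z|\,dt/t^2$ and use the symmetry between the two vectors. For $F=I$ and $F=|r|^2$ respectively,
$$\mathbb E\,\mathcal D=-\pi\,\mathbb E\big[|Z|\,I\big],\qquad\mathbb E\,\mathcal D=-\frac\pi2\,\mathbb E\,\frac{|r\bar Z-r'Z|^2}{|Z|}.\tag{20}$$

Condition on the two vectors. Then $\mathbb E|Z|^2=1$, $\mathbb E|Z|^4\le C$ and $\mathbb EZ^2=\eta\,r\,\overline{r'}$. In particular $\mathbb E|Z|\ge c$. For $Q=|r\bar Z-r'Z|^2$,
$$\mathbb EQ=|r|^2+|r'|^2-2\eta|rr'|^2,\qquad\mathbb E[Q|Z|]\le C(|r|^2+|r'|^2).$$
If $\eta<1$, Cauchy–Schwarz gives $\mathbb E[Q/|Z|]\ge c(|r|^2+|r'|^2)$.

Now iterate (16) from $L=1$. For $L=K^k$,
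$$\mathbb E\,I(\psi_L)\le\exp(-ck\delta)+C/\log K .$$
If $\eta<1$, the same bound holds for $\mathbb E|r(\psi_L)|^2$. For the length chosen in Proposition 1, $k\delta=s+O(b\log(1/b))$.

If $s\to\infty$, the largest components of both vectors tend to zero in probability. By Lindeberg's theorem, $Z_L$ tends to a centred Gaussian variable of unit variance. It is real for $\eta=1$. For $\eta<1$ it is isotropic, since $r\to0$. Hence $\mathbb E|Z_L|\to M_\beta$, which proves (i).

If $s\to0$, Eq. (16) gives $\mathbb E\,I\ge1-Ck\delta\to1$. Each vector is then concentrated on one site, so $\mathbb E|Z_L|\to\mathbb E|\xi|$. This proves (ii). ∎

## VI. THE CASE OF CROSSOVER

We now prove Theorem 2. Let $\xi$ be Gaussian, and choose the phases of the two vectors so that $r,r'\ge0$. Given the vectors, $Z_L$ has exactly the law of $\zeta$. So (16) is a closed equation for the law of $r(\psi_{K^k})$. It is the Euler scheme for (3), with step $\delta$ and error $o(\delta)$ per step in the Wasserstein distance $W_1$.

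The interpolated laws are equicontinuous, and the right side of (3) is weakly continuous in $\nu_s$. Therefore limit points exist as $b\to0$, and they solve (3).

For uniqueness, write a jump as
$$r\to\frac{|r+t^2r'\exp(2\mathrm i\vartheta)|}{1+t^2},\qquad\text{with intensity }\ k_{\eta rr'}(\vartheta)\,d\vartheta\,\frac{dt}{t^2}.$$
Here $k$ is the density of $\arg\zeta$ weighted by $|\zeta|$. It is Lipschitz in $rr'$ because $|\eta|<1$. The size of a jump is at most $2t^2/(1+t^2)$.

Discarding the jumps with $|t|<\epsilon$ changes (3) by $O(\epsilon)\operatorname{Lip}F$. Add trivial jumps so that the total rate is $\lambda=2/\epsilon$, and call the resulting transition kernel $P(r,r';\cdot)$. Coupling jumps with equal $(t,\vartheta)$ gives
$$W_1\big(P(r,r'),P(\tilde r,\tilde r')\big)\le|r-\tilde r|+\frac C\lambda\big(|r-\tilde r|+|r'-\tilde r'|\big).$$
By Duhamel's formula, the distance $d(s)$ between two solutions obeys
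$$d(s)\le\int_0^s\exp(-\lambda(s-v))\,\big[(\lambda+C)d(v)+C\epsilon\big]\,dv .$$
Hence $d(s)\le\epsilon\exp(Cs)$ for every $\epsilon>0$, and the solution is unique. Proposition 1 now gives the formula for $\chi_N(\omega)$.

For small $\eta$,
$$\mathbb E|\zeta|=\frac{\sqrt\pi}2\int_0^{2\pi}\sqrt{1+\eta rr'\cos\vartheta}\;\frac{d\vartheta}{2\pi}=\frac{\sqrt\pi}2\Big(1-\frac{(\eta rr')^2}{16}+O(\eta^4)\Big).$$
By (20), the moment $m(s)=\int r^2d\nu_s$ satisfies $m'=-\tfrac12\pi^{3/2}(1+O(\eta))\,m$. So $m^2=\exp(-\pi^{3/2}s)+O(\eta)$ uniformly in $s$, and (4) follows. ∎

## VII. EXAMPLES

### A. The almost unitary ensemble

Put $D=\pi^{3/2}\rho b$. This is the value predicted in [4] for the correlation dimension in the unitary class. For bounded $s$, Theorem 2 reads
$$\chi_N(\omega)=1-2D+\frac{\eta^2}8\,D\,\omega^{2D}+O(|\eta|^3b)+o(b).\tag{21}$$
Expanding the power in $s$ gives
$$\frac{\eta^2}8D-\frac{\eta^2}4D^2\log(1/\omega)+\dots$$

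The normalization of Ref. [2] corresponds to $b=\mathcal B/\sqrt2$ and $\rho=1/\sqrt\pi$, with an unfolding factor $\sqrt2$. The terms of first order then reproduce the coefficient $-\pi+\pi\eta^2/16$ found there. The next term has the form and sign of the divergence reported there. Eq. (21) shows that this logarithm is the first term of a decaying power law.

In the thermodynamic limit, Theorem 1 gives the slope $2\pi^{3/2}\rho$ for $1-\chi$ at every $\eta<1$, and $4\sqrt{2\pi}\,\rho$ at $\eta=1$. The slope is thus constant throughout the crossover and jumps at the orthogonal point.

### B. Hopping of fixed modulus

Take random signs $\xi=\pm1$, or $\xi$ uniform on the unit circle. In both cases the two-level term is $-4\pi\rho b$, and it is correct while $b\log(1/\omega)\ll1$. In the thermodynamic limit it is replaced by $-4\sqrt{2\pi}\,\rho b$ and $-2\pi^{3/2}\rho b$ respectively. So the limits $b\to0$ and $N\to\infty$ can fail to commute even within a pure symmetry class.

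## VIII. CONCLUSIONS

Under assumptions (A) and (B), the first correction to the Poisson compressibility is always a two-level effect. The two levels are eigenvectors built from resonances on all smaller scales, and their coupling forgets everything about the bare hopping except its variance and its symmetry class. The pure Gaussian ensembles start at the fixed points of this flow. For them, the higher terms together change $\chi$ by only $O(b^{1+c})$, however many logarithms they contain.

Several questions remain open. Lemma 1 needs the Cauchy component, so the purely Gaussian diagonal of Ref. [2] is not covered, although a Gaussian with any fixed Cauchy broadening is. Only the Lorentzian window has been treated. We have not shown that the upper and lower limits of $\chi$ coincide at fixed $b$, or that universality holds beyond first order.

## APPENDIX A: CUTTING OUT A BLOCK

We prove Lemma 4. Let $O=\Lambda\setminus S$, $U=H_{OS}$ and $G=G_\Lambda(\mathrm i\omega)$. Then $\Gamma_S$ is the imaginary part of
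$$\operatorname{Tr}\big(G_{SS}\,\omega U^*G_O^2U\big)+\operatorname{Tr}\big(G_{OO}\,\omega UG_S^2U^*\big).$$
Since $G_O$ is normal, $\omega U^*G_O^2U=W^{1/2}JW^{1/2}$ with $W=U^*(\operatorname{Im}G_O)U$ and $\|J\|\le1$. So the first term has the form of Lemma 1(b), averaged over $\varepsilon_S$. The second term is treated in the same way, with $S$ and $O$ exchanged.

Divide $O$ into dyadic layers according to the distance $d\le1/\omega$ from $S$. Label them by $n\ge1$, so that $d\omega\asymp2^{-n}$. Let layer $0$ contain the remaining sites. The rows of $U$ in any one layer have total variance at most $Cb^2$.

Let $W_n$ be formed like $W$ from the rows in layer $n$. Interpolating between Lemma 2 and $\mathbb E\mu\le1/\gamma$ gives, for $9/20\le q<1$,
$$\mathbb E(\operatorname{Tr}W_n)^q\le C_qb^{2q}2^{-c_qn},\qquad c_q>0.\tag{A1}$$

Next expand $\det(1+W_n)$ by the Cauchy–Binet formula. After averaging over $U$, only principal minors of $\operatorname{Im}G_O$ survive, each multiplied by a permanent of variances. By (5),
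$$\mathbb E\det(1+W_n)\le\sum_k\frac{(Cb^2)^k}{k!}\le C .$$
All moments of $\ell(W_n)$ are therefore bounded. Since $\ell(W_n)\le\operatorname{Tr}W_n$, Hölder's inequality and (A1) give
$$\mathbb E\big[\ell(W_n)+\ell(W_n)^2\big]\le C_q\,(b^{2q}2^{-c_qn})^q .$$

By Cauchy–Schwarz, $W\le\sum_n2(1+n)^2W_n$. The functional $\ell$ is monotone and subadditive, and $\ell(xW)\le x\ell(W)$ for $x\ge1$. Minkowski's inequality and Lemma 1(b) now yield
$$\mathbb E\,\Gamma_S^2\le C_qb^{2q^2},\qquad\mathbb E|\Gamma_S|^q\le C_qb^{2q}.$$

Finally, (5) gives $\mathbb E\,2^{X_S}\le\mathbb E\det(1+h(H_S))\le C$, so all moments of $X_S$ are bounded. Interpolate the two bounds on $\Gamma_S$ to an exponent slightly above $1$ and apply Hölder's inequality to the covariance. Taking $q$ close to $1$ proves the lemma. ∎

## APPENDIX B: MULTIPLE SCATTERING BETWEEN TWO BLOCKS

We complete the proof of Lemma 5. Here the system is $A\cup B$, and $V=H_{BA}$. The entries of $V$ have variance at most $v^2$, where $v=b/L$.

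*An a priori bound.* By (19), $\langle\Phi_j,H\Phi_i\rangle=\langle\phi_j,V\psi\rangle$, where $\phi_j$ is rooted at $j$ for $H_B-VG_{A\setminus i}V^*$. Apply (9) with $f=V\hat\psi$, for which $\mathbb E\|f\|^2\le b^2/L$. Together with (12), this gives $|w|\prec v$.

*A bounded substitute for $w$.* Put $y=b^{2/3}/L$. Define $\tilde H$ from $H_{A\cup B}$ by changing $\varepsilon_i,\varepsilon_j$ to the complex values for which
$$\langle\hat\psi,\tilde H\hat\psi\rangle=\langle\hat\psi',\tilde H\hat\psi'\rangle=-\mathrm iy .$$
These values do not depend on $V$. Let $\tilde G=(\tilde H-\mathrm iy)^{-1}$, and put
$$g=2y\|\psi\|\,\tilde G\delta_i,\qquad g'=2y\|\psi'\|\,\tilde G^*\delta_j,\qquad Y=4y^2\|\psi\|\|\psi'\|\,\tilde G_{ji}.$$

We have $\|\tilde G\|\le1/y$. The inequality $\operatorname{Im}\tilde G_{ii}\ge y\|\tilde G\delta_i\|^2+y\|\psi\|^2|\tilde G_{ii}|^2$ gives $\|g\|\le1$, and similarly $\|g'\|\le1$. Since $\tilde G-G_{A\cup B}(\mathrm iy)$ has rank at most two, $\mathbb E\|\tilde G\|_2^2\le C/y^2$.

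By (12), (13) and $\|G_{(A\cup B)\setminus\{i,j\}}\|\prec L$, the normalized Schur complement of $\tilde H-\mathrm iy$ equals
$$-2\mathrm iy+\begin{pmatrix}0&\bar w\\w&0\end{pmatrix}$$
up to an error $\prec b^{4/3}/L$. As $|w|/y\prec b^{1/3}$, inversion gives
$$|Y-w|\prec b^{4/3}/L,\qquad\|g-\mathrm i\hat\psi\|+\|g'+\mathrm i\hat\psi'\|\prec b^{1/3}.$$
These vectors are bounded, so
$$\mathbb E\|g\,g'^*+\hat\psi\,\hat\psi'^*\|_2^2\le Cb^c .\tag{B1}$$

*Comparison of $Y$ with $u$.* Condition on $H_A$, $H_B$ and the roots. The difference $Y-u$ is odd in $V$, so its mean is zero.

Apply Efron–Stein to the entries of $V$. Compare each entry with an independent one conditioned on $|\xi|\le2$, an event of probability at least $3/4$. Exchanging the roles of the two entries gives
$$\mathbb E|Y-u|^2\le\frac43\sum_{k\in A,\,l\in B}\mathbb E\big[\,|(Y''-u'')-(Y-u)|^2;\ |\xi_{kl}|\le2\,\big].$$
Double primes mean that the entry $(k,l)$ has been resampled. The change $\partial H$ of the matrix has norm at most $\varkappa=v(2+|\xi''|)$, and $\varkappa$ is independent of the original matrix. By the resolvent identity,
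$$(Y''-u'')-(Y-u)=-\operatorname{Tr}\big[\partial H\,(g\,g'^*+\hat\psi\,\hat\psi'^*)\big]+\langle g',\partial H\,\tilde G''\,\partial H\,g\rangle .$$
By (B1), the first term contributes at most $Cv^2b^c$ to the sum.

For the second term, use $|\tilde G''_{kl}|,|\tilde G''_{lk}|\le1/y$ and $|\tilde G''_{ll}|\le(1+\varkappa/y)\|\tilde G\delta_l\|$, and the same bound at $k$. Its modulus is at most
$$\varkappa^2\Big(1+\frac\varkappa y\Big)\Big[\|\tilde G\delta_l\|\,|g_kg'_k|+\|\tilde G\delta_k\|\,|g_lg'_l|+\frac{|g_kg'_l|+|g_lg'_k|}y\Big].$$
The squares of the bracket sum to at most $C(\|\tilde G\|_2^2+y^{-2})$. Since $\mathbb E|\xi|^6<\infty$ and $v\le y$, the contribution is at most $Cv^4/y^2=Cv^2b^{2/3}$.

Thus $|Y-u|\prec vb^c$, and hence $|w-u|\prec b^{1+c}/L$ with an absolute $c>0$. ∎
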